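# Accelerated resolvent algorithms and matching lower bounds for monotone inclusion, variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a maximal monotone inclusion, a continuous monotone variational inequality and the fixed point problem of a continuous pseudocontraction have a common solution in a Hilbert space. Jung (2021) proved that an iteration built from their three resolvents converges strongly to the common solution selected by a strongly monotone Lipschitzian mapping. We give a different algorithm with the same limit, which evaluates each resolvent once per step at a common parameter $\lambda_n$. It converges strongly whenever $\{\lambda_n\}$ has bounded increments and a divergent sum, and the three resolvent residuals of the $n$-th iterate are $O((\lambda_0+\dots+\lambda_{n-1})^{-1/2})$. Linearly growing parameters give $O(1/n)$. By contrast, on one fixed problem, the residual of Jung's iteration is at least of order $1/(\sqrt n\log n)$ for every choice of its parameters. In infinite dimensions, our bounds have the optimal worst-case order among deterministic methods that access the operators only through resolvents, for a given number of calls and a given sum of parameters. Under a Hölder error bound we also estimate the distance to the limit.

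*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25, 90C60.

*Key words and phrases.* Maximal monotone operator, variational inequality, pseudocontractive mapping, strong convergence, acceleration, oracle complexity.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We are given a maximal monotone operator $B:H\to2^H$ with $dom(B)\subset C$, a continuous monotone mapping $A:C\to H$ and a continuous pseudocontractive mapping $T:C\to C$. They define three problems for an unknown $x\in C$:

$$0\in Bx,\tag{1.1}$$

$$\langle y-x,Ax\rangle\ge0,\quad\forall y\in C,\tag{1.2}$$

$$Tx=x.\tag{1.3}$$

Their solution sets are $B^{-1}0$, $VI(C,A)$ and $Fix(T)$, and $\Omega$ denotes the intersection of these sets. The problems have resolvents $J^B_\lambda$, $A_\lambda$ and $T_\lambda$ (see Section 2). We measure accuracy by the residual

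$$\operatorname{Res}(x)=\max\{\|x-J_1^Bx\|,\ \|x-A_1x\|,\ \|x-T_1x\|\},$$

which vanishes exactly on $\Omega$.

In 2021, Jung [7] studied the iteration

$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)J^B_{\lambda_n}A_{\nu_n}x_n\big),\tag{1.4}$$

with $G,V,\mu,\gamma$ as in Lemma 2.4 below. His Theorem 3.4 assumes that $\Omega\ne\emptyset$, that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that $\beta_n$ stays away from $0$ and $1$. The resolvent parameters must be bounded away from zero, with increments tending to zero. The conclusion, which has no rate, is strong convergence to the solution of

$$q\in\Omega,\qquad\langle(\mu G-\gamma V)q,p-q\rangle\ge0,\quad\forall p\in\Omega.\tag{1.5}$$

For related schemes, the theory of strongly quasi-nonexpansive sequences makes conditions on increments unnecessary [1, 4]. Sulaver [14] recently showed, for a two-stage viscosity scheme, that the resolvent parameter $r_n$ may vanish if $\alpha_n/r_n^2\to0$, and that the exponent $2$ is sharp. That condition forces $\sum r_n^2=\infty$. Barros et al. [2] obtained rates for Halpern-type best approximation methods under Hölder error bounds.

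For a single operator, Halpern's iteration [6] has residual $O(1/n)$ [8, 12], and this is optimal for nonexpansive fixed point problems [11]. These results do not carry over directly to $\Omega$. Applied to a product or an average of resolvents, they give only $O(n^{-1/2})$ for the individual residuals. Applied to a splitting method for the sum of the operators, they produce a zero of the sum, which need not lie in $\Omega$.

In this paper we construct an algorithm with the limit (1.5) and determine the best possible order of the residual. Let $\Omega\neq\emptyset$ and $\Lambda_n=\sum_{k<n}\lambda_k$.

- If $\sup_n|\lambda_{n+1}-\lambda_n|<\infty$ and $\Lambda_n\to\infty$, then $x_n\to q$ and $\operatorname{Res}(x_n)=O(\Lambda_n^{-1/2})$. No error bound or constraint qualification is needed. The choice $\lambda_n=1/(n+1)$ is allowed, and $\lambda_n=1+n/8$ gives $O(1/n)$ (Corollary 3.4).
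- Under a Hölder error bound with exponent $\theta$, the latter choice gives $\|x_n-q\|=O(n^{-\theta/(2-\theta)})$ (Theorem 3.3).
- In infinite dimensions, consider deterministic methods that use at most $N$ resolvent calls, with parameters summing to at most $\Lambda$, and no other access to the operators. Their best worst-case residual has exact order $\max\{(1+\Lambda)^{-1/2},(N+1)^{-1}\}$ times the initial distance to $\Omega$ (Corollary 4.2).
- No choice of parameters in (1.4) guarantees a residual $O(n^{-s})$ with $s>1/2$ (Proposition 4.3).

The general result, Theorem 3.2, covers any finite number of operators and weakens the assumption $\Omega\neq\emptyset$. Our algorithm is not a special case of (1.4). It carries three vectors instead of one, uses a common parameter in the three resolvents, and prescribes $\alpha_n$ in terms of that parameter.

## 2. Preliminaries and lemmas

Standard facts on monotone operators are taken from [3]. By Minty's theorem, a monotone operator $M$ is maximal if and only if $I+M$ is onto. In that case the resolvent $J^M_\lambda=(I+\lambda M)^{-1}$ and the mapping $I-J^M_\lambda$ are firmly nonexpansive on $H$ for each $\lambda>0$. A mapping $T$ is pseudocontractive exactly when $I-T$ is monotone. We write $N_C$ for the normal cone operator of $C$, and $a_+=\max\{a,0\}$.

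**Lemma 2.1.** *If $\langle a-b,a-b'\rangle\le0$, then $\|a\|^2\le\|b\|^2+\|b'\|^2$. In particular, if $M$ is maximal monotone and $c\ge1$, then $\|x-J^M_1x\|\le\sqrt2\,\|x-J^M_cx\|$.*

*Proof.* We have $2\langle a-b,a-b'\rangle=\|a\|^2+\|a-b-b'\|^2-\|b\|^2-\|b'\|^2$. For the second claim, take $a=x-J_1^Mx$, $b=x-J_c^Mx$ and $b'=b/c$, and use monotonicity. □

**Lemma 2.2** ([15]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-h_n)a_n+h_nb_n$, where $h_n\in[0,1]$, $\sum h_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.3** ([17]; see [7, Lemma 2.4]). *Let $A:C\to H$ be continuous and monotone. For each $x\in H$ and $\lambda>0$, exactly one point $z=A_\lambda x\in C$ satisfies*

$$\langle y-z,Az\rangle+\tfrac1\lambda\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

The inequality says that $x\in z+\lambda(A+N_C)z$. Thus $A+N_C$ is maximal monotone, with resolvent $A_\lambda$ and zero set $VI(C,A)$. Likewise, $I-T+N_C$ is maximal monotone, and its resolvent is the mapping $T_\lambda$ of [7, 17]. Its zero set is $Fix(T)$, as one sees by testing the variational inequality for $I-T$ with $y=Tz$. Hence $\Omega$ is the set of common zeros of

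$$M_1=A+N_C,\qquad M_2=B,\qquad M_3=I-T+N_C.\tag{2.1}$$

**Lemma 2.4** (cf. [16]). *Let $G:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $V:C\to H$ be $l$-Lipschitzian. Suppose that $0<\mu<2\eta/\kappa^2$, $\gamma\geq0$ and $\gamma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Put*

$$F=\mu G-\gamma V,\qquad\delta=\tau-\gamma l\in(0,1].$$

*Then $I-\alpha F$ is $(1-\delta\alpha)$-Lipschitzian for $\alpha\in[0,1]$, and $F$ is $(2-\delta)$-Lipschitzian.*

*Proof.* Expanding the square shows that $I-\mu G$ is $(1-\tau)$-Lipschitzian. So $I-F$ is $(1-\delta)$-Lipschitzian, and both claims follow. □

**Lemma 2.5.** *Let $M_1,\dots,M_m$ be maximal monotone with domains in $C$. For $c>0$, put $S=\frac1m\sum_iJ^{M_i}_c$ and $\Gamma=Fix(S)$.*

(i) *$\Gamma$ is a closed convex subset of $C$, and it is nonempty if $C$ is bounded.*

(ii) *If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in\Gamma$.*

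(iii) *If the $M_i$ have a common zero, then $\Gamma=\bigcap_iM_i^{-1}0$.*

*Proof.* Since $S:H\to C$ is nonexpansive, (i) and (ii) are classical [3]. Every common zero $p$ lies in $\Gamma$. For $x\in\Gamma$, firm nonexpansiveness gives $0=\langle x-Sx,x-p\rangle\ge\frac1m\sum_i\|x-J_c^{M_i}x\|^2$, which proves (iii). □

## 3. Iterative algorithms

The following assumptions are in force in this section:

- $M_1,\dots,M_m$ are maximal monotone operators with domains in $C$;
- $G,V,\mu,\gamma,F,\delta$ are as in Lemma 2.4;
- $\lambda_n>0$, $\sum\lambda_n=\infty$ and $\sup_n|\lambda_{n+1}-\lambda_n|<\infty$;
- $c\ge\max\{1,\ \lambda_0,\ 8\sup_n|\lambda_{n+1}-\lambda_n|\}$ is fixed;
- the set $\Gamma$ of Lemma 2.5 is nonempty.

The last assumption holds if there is a common zero, and also if $C$ is bounded. The contraction principle, applied to $I-F$ followed by the projection onto $\Gamma$, gives a unique $q$ with

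$$q\in\Gamma,\qquad\langle Fq,p-q\rangle\ge0,\quad\forall p\in\Gamma.\tag{3.1}$$

Put

$$\sigma_n=\frac{4c}{\delta^2}+\Lambda_n,\qquad\alpha_n=\frac{2\lambda_n}{\delta\,\sigma_{n+1}}.$$

Choose $x_0\in C$, and let $z_0^i=x_0$ and $v_0^i=g_0=0$. For $n\ge0$ and $i=1,\dots,m$, our algorithm computes

$$\begin{aligned}
y_n^i&=\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)x_n+(1-\lambda_n/c)_+(z_n^i-x_n)+(\lambda_n-c)_+(v_n^i-g_n),\\
z_{n+1}^i&=J^{M_i}_{\lambda_n}y_n^i,\qquad v_{n+1}^i=(y_n^i-z_{n+1}^i)/\lambda_n,\\
x_{n+1}&=\frac1m\sum_iz_{n+1}^i,\qquad g_{n+1}=\frac1m\sum_iv_{n+1}^i.
\end{aligned}\tag{3.2}$$

Note that $x_n\in C$, and that $v_n^i\in M_iz_n^i$ for $n\ge1$.

We work in $\mathbf H=H^m$ with the inner product $\frac1m\sum_i\langle a^i,b^i\rangle$, and identify $H$ isometrically with the diagonal. Let $P\mathbf a=\frac1m\sum_ia^i$ be the orthogonal projection onto $H$, and let $Q=I-P$. Set $\mathbf M=M_1\times\dots\times M_m$ and

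$$\mathbf d(x)=(x-J_c^{M_i}x)_{i=1}^m,\qquad x\in H.$$

Replacing $M_i,\lambda_n,c$ by $cM_i,\lambda_n/c,1$ multiplies $v_n^i$ by $c$ and divides $\sigma_n$ by $c$. It leaves $\alpha_n,x_n,z_n^i,\Gamma$ and $\mathbf d$ unchanged. We may therefore take $c=1$ in the proofs of Theorems 3.2 and 3.3. Then $\lambda_0\le1$ and $|\lambda_{n+1}-\lambda_n|\le1/8$.

With this normalization, put $\lambda_{-1}=0$ and

$$t_n=\frac{\lambda_n}{\sigma_{n+1}},\qquad h_n=\delta\alpha_n=2t_n,\qquad\varepsilon_n=\frac{\alpha_n}{\lambda_n}=\frac2{\delta\sigma_{n+1}},\qquad L_n=\max\{1,\lambda_n\}.$$

Write $\mathbf e_n=Q\mathbf z_n$, $\mathbf w_n=Q\mathbf v_n$ and $\mathbf s_n=\mathbf e_n+\mathbf w_n$. Applying $P$ and $Q$ to (3.2) gives

$$x_{n+1}+\lambda_ng_{n+1}=(I-\alpha_nF)x_n,\tag{3.3}$$

$$\mathbf e_{n+1}+\lambda_n\mathbf w_{n+1}=(1-\lambda_n)_+\mathbf e_n+(\lambda_n-1)_+\mathbf w_n.\tag{3.4}$$

The next proposition collects the one-step estimates.

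**Proposition 3.1.** *Let $c=1$.*

(1) *We have $4L_n^2\le\sigma_{n+1}\le\frac43\sigma_n$, $\alpha_n\le\frac12$, $\alpha_n\to0$, $\sum h_n=\infty$ and $1-h_n\le(\sigma_n/\sigma_{n+1})^2$. Moreover,*

$$(1-\lambda_n)_+\le1-h_n,\qquad(\lambda_n-1)_+\le(1-h_n)\min\{\lambda_{n-1},\lambda_{n+1}\}.\tag{3.5}$$

(2) *Let $\mathbf z,\mathbf v\in\mathbf H$ satisfy $P\mathbf z\in C$ and $Q(\mathbf z+\mathbf v)=0$. Put*

$$D_n=\big(\|\mathbf z_n-\mathbf z\|^2+\lambda_{n-1}^2\|\mathbf v_n-\mathbf v\|^2\big)^{1/2}.$$

*For each $n\geq0$ there is $\mathbf u_n\in\mathbf H$ with $\|\mathbf u_n\|\le(1-h_n)D_n$ and $P\mathbf u_n=(I-\alpha_nF)x_n-(I-\alpha_nF)P\mathbf z$ such that*

$$D_{n+1}^2+2\lambda_n\langle\mathbf z_{n+1}-\mathbf z,\mathbf v_{n+1}-\mathbf v\rangle=\|\mathbf u_n-\lambda_nP\mathbf v-\alpha_nF(P\mathbf z)\|^2.\tag{3.6}$$

(3) *For $n\ge1$, put $\rho_n=\big(\|g_n+\varepsilon_{n-1}Fx_n\|^2+L_n^{-2}\|\mathbf s_n\|^2\big)^{1/2}$. Then $\rho_1\le\|\mathbf z_1-\mathbf z_0\|/\lambda_0$ and*

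$$\rho_{n+1}\le(1-h_n)\big(\rho_n+(\varepsilon_{n-1}-\varepsilon_n)\|Fx_n\|\big),\quad n\ge1.\tag{3.7}$$

*Proof.* (1) We have $4\lambda_0^2\le4\le\sigma_0$ and, for $n\geq1$,

$$4\lambda_n^2-4\lambda_{n-1}^2\le8\lambda_n(\lambda_n-\lambda_{n-1})\le\lambda_n.$$

Hence $4L_n^2\le\sigma_{n+1}$. It follows that $t_n\le\frac14\min\{\lambda_n,1/\lambda_n\}\le\frac14$ and $\alpha_n\le1/(\delta\sqrt{\sigma_{n+1}})$. Since $1-t_n=\sigma_n/\sigma_{n+1}$ and $\sigma_n\to\infty$, all assertions before (3.5) follow.

The first inequality of (3.5) holds because $h_n\le\min\{\lambda_n,1\}$. For the second, we may suppose that $\lambda_n>1$, so that $n\ge1$. Then $(1-h_n)(\lambda_n-\frac18)\ge\lambda_n-\frac18-\frac12>\lambda_n-1$.

(2) Define $P\mathbf u_n$ as in the statement, and let

$$Q\mathbf u_n=(1-\lambda_n)_+Q(\mathbf z_n-\mathbf z)+(\lambda_n-1)_+Q(\mathbf v_n-\mathbf v).$$

At most one of the two coefficients is nonzero. So Lemma 2.4 and (3.5) give $\|\mathbf u_n\|\le(1-h_n)D_n$. Since $Q\mathbf z=-Q\mathbf v$, we have

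$$Q\mathbf z+\lambda_nQ\mathbf v=(1-\lambda_n)_+Q\mathbf z+(\lambda_n-1)_+Q\mathbf v.$$

Together with (3.3) and (3.4), this yields

$$\mathbf z_{n+1}-\mathbf z+\lambda_n(\mathbf v_{n+1}-\mathbf v)=\mathbf u_n-\lambda_nP\mathbf v-\alpha_nF(P\mathbf z).$$

Taking squared norms proves (3.6).

(3) Let $\Delta\mathbf z=\mathbf z_{n+1}-\mathbf z_n$ and $\Delta\mathbf v=\mathbf v_{n+1}-\mathbf v_n$. For $n\geq0$, (3.3) and (3.4) give

$$g_{n+1}+\varepsilon_nFx_{n+1}=\frac{(I-\alpha_nF)x_n-(I-\alpha_nF)x_{n+1}}{\lambda_n},$$

$$\mathbf s_{n+1}=-\frac{(1-\lambda_n)_+}{\lambda_n}\,Q\Delta\mathbf z-(\lambda_n-1)_+Q\Delta\mathbf v.$$

By Lemma 2.4 and (3.5),

$$\rho_{n+1}^2\le(1-h_n)^2\big(\lambda_n^{-2}\|\Delta\mathbf z\|^2+\|\Delta\mathbf v\|^2\big).$$

The term $\|\Delta\mathbf v\|^2$ can be omitted when $\lambda_n\le1$, which gives the bound for $\rho_1$.

For $n\ge1$, monotonicity gives $\langle\Delta\mathbf z,\Delta\mathbf v\rangle\ge0$. Hence $\rho_{n+1}\le(1-h_n)\|\lambda_n^{-1}\Delta\mathbf z+\Delta\mathbf v\|$. Using (3.3) and (3.4) again, we obtain the orthogonal decomposition

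$$\lambda_n^{-1}\Delta\mathbf z+\Delta\mathbf v=-(g_n+\varepsilon_nFx_n)-L_n^{-1}\mathbf s_n.$$

The triangle inequality now proves (3.7). □

We can now prove the main convergence theorem.

**Theorem 3.2.** *Under the assumptions of this section, the sequence $\{x_n\}$ generated by (3.2) converges strongly to the solution $q$ of (3.1). Moreover,*

$$\|\mathbf d(x_n)-\mathbf d(q)\|\le\frac{11\,c^{3/2}}{\delta^2\lambda_0}\cdot\frac R{\sqrt{\sigma_n}},\quad n\ge1,\tag{3.8}$$

*where $R=\max\{(\|x_0-q\|^2+\|\mathbf d(q)\|^2)^{1/2},\ \|Fq\|/\delta\}$. If the $M_i$ have a common zero, then $q$ is a common zero and $\mathbf d(q)=0$.*

*Proof.* The last assertion is Lemma 2.5(iii). Let $c=1$, and put $\mathbf v^*=\mathbf d(q)$ and $\mathbf z^*=q-\mathbf v^*$. Then $\mathbf v^*\in\mathbf M\mathbf z^*$, $P\mathbf v^*=0$ and $P\mathbf z^*=q$. Let $D_n$ and $\mathbf u_n$ be given by Proposition 3.1(2) for this pair. By monotonicity and (3.6),

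$$D_{n+1}\le\|\mathbf u_n-\alpha_nFq\|.\tag{3.9}$$

The argument has four steps.

**Step 1.** We show that $D_n\le R$ and $\|Fx_n\|\le2R$. We have $D_0\le R$, and (3.9) gives $D_{n+1}\le(1-h_n)D_n+h_nR$. So $\|x_n-q\|\le D_n\le R$ by induction. By Lemma 2.4, $\|Fx_n\|\le\delta R+(2-\delta)R=2R$.

**Step 2.** We show that $\sigma_n\rho_n\le KR$, where $K=10/(\delta^2\lambda_0)$. Since $\sigma_1\le5/\delta^2$ and $\rho_1\le(D_0+D_1)/\lambda_0$, this holds for $n=1$. Next, we have

$$\sigma_{n+1}(1-h_n)\le(1-t_n)\sigma_n,\qquad\sigma_n(\varepsilon_{n-1}-\varepsilon_n)=2t_n/\delta.$$

Therefore (3.7) and Step 1 give

$$\sigma_{n+1}\rho_{n+1}\le(1-t_n)\sigma_n\rho_n+t_n\frac{4R}\delta.$$

As $4/\delta\le\frac25K$, the claim follows by induction. Using also $L_n^2\le\sigma_n/3$, we obtain

$$\|g_n\|\le\rho_n+2R\varepsilon_{n-1}\le\frac{7KR}{5\sigma_n},\qquad\|\mathbf s_n\|^2\le\frac{K^2R^2}{3\sigma_n}.\tag{3.10}$$

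**Step 3.** We prove (3.8). Let $\mathbf a=\mathbf d(x_n)$, so that $\mathbf a\in\mathbf M(x_n-\mathbf a)$. Comparison with $\mathbf v_n\in\mathbf M\mathbf z_n$ gives $\langle\mathbf a+\mathbf e_n,\mathbf a-\mathbf v_n\rangle\le0$. Apply Lemma 2.1 to the vectors $\mathbf a-\mathbf v^*$, $-\mathbf e_n-\mathbf v^*$ and $\mathbf v_n-\mathbf v^*$. We get

$$\begin{aligned}\|\mathbf a-\mathbf v^*\|^2&\le\|\mathbf e_n+\mathbf v^*\|^2+\|\mathbf w_n-\mathbf v^*\|^2+\|g_n\|^2\\&=\|\mathbf s_n\|^2-2\langle\mathbf e_n+\mathbf v^*,\mathbf w_n-\mathbf v^*\rangle+\|g_n\|^2.\end{aligned}$$

On the other hand,

$$0\le\langle\mathbf z_n-\mathbf z^*,\mathbf v_n-\mathbf v^*\rangle=\langle x_n-q,g_n\rangle+\langle\mathbf e_n+\mathbf v^*,\mathbf w_n-\mathbf v^*\rangle.$$

Combining these inequalities with (3.10), $K\ge10$ and $\sigma_n\ge4$, we find

$$\|\mathbf a-\mathbf v^*\|^2\le\|\mathbf s_n\|^2+2R\|g_n\|+\|g_n\|^2\le\Big(\frac13+\frac7{25}+\frac{49}{100}\Big)\frac{K^2R^2}{\sigma_n}.$$

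The bracket is less than $(11/10)^2$, so (3.8) holds.

**Step 4.** We show that $x_n\to q$. By Step 3, $x_n-Sx_n=P\mathbf d(x_n)\to0$. So every weak cluster point of $\{x_n\}$ lies in $\Gamma$, and (3.1) gives $\limsup\langle Fq,q-x_n\rangle\le0$. From (3.9),

$$D_{n+1}^2\le(1-h_n)D_n^2+\frac{h_n}\delta\big(-2\langle Fq,P\mathbf u_n\rangle+\alpha_n\|Fq\|^2\big).$$

Since $P\mathbf u_n-(x_n-q)=-\alpha_n(Fx_n-Fq)\to0$, Lemma 2.2 yields $D_n\to0$. Hence $x_n\to q$. □

An error bound turns the strong convergence into a rate.

**Theorem 3.3.** *Assume in addition that the $M_i$ have a common zero, and that there are $\theta\in(0,1]$ and $\kappa_0>0$ with*

$$\operatorname{dist}(x,\Gamma)\le\kappa_0\|\mathbf d(x)\|^\theta\quad\text{for all }x\in H\text{ with }\|x-q\|\le\|Fq\|.$$

*Then $\|x_n-q\|=O(\sigma_n^{-\omega})$, where $\omega=\theta/(4-2\theta)$.*

*Proof.* Let $c=1$, and translate so that $q=0$. Put $b=-Fq$. Then $\langle b,p\rangle\le0$ for $p\in\Gamma$. The constants $K_1,K_2,\dots$ below do not depend on the iteration indices.

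Fix $n$ with $\sigma_n\ge2\sigma_1$, and let $k$ be the largest index with $\sigma_k\le\sigma_n/2$. Then $1\le k<n$ and $\sigma_n\le3\sigma_k$. Put $\varepsilon=\varepsilon_{k-1}=2/(\delta\sigma_k)$.

**Step 1.** We construct a comparison point. By the contraction principle, there is $y\in H$ with $y-Sy=\varepsilon(b-y)$. Let $\hat{\mathbf v}=\mathbf d(y)$ and $\hat{\mathbf z}=y-\hat{\mathbf v}$. Then $\hat{\mathbf v}\in\mathbf M\hat{\mathbf z}$, $\langle\hat{\mathbf z},\hat{\mathbf v}\rangle\ge0$ and $P\hat{\mathbf v}=\varepsilon(b-y)$. Taking the inner product of the last identity with $y$ gives

$$\langle b,y\rangle=\|y\|^2+\varepsilon^{-1}\big(\|\hat{\mathbf v}\|^2+\langle\hat{\mathbf z},\hat{\mathbf v}\rangle\big)=:E^2,\qquad E\geq0.$$

Thus $\|y\|\le\|b\|$, $\|\hat{\mathbf z}\|\le\|y\|\le E$ and $\|\hat{\mathbf v}\|\le\sqrt\varepsilon E$. The error bound gives

$$E^2\le\|b\|\operatorname{dist}(y,\Gamma)\le\kappa_0\|b\|(\sqrt\varepsilon E)^\theta.$$

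Hence $E\le K_1\sigma_n^{-\omega}$.

**Step 2.** We compare the iterates with multiples of this point. For $\xi\in[0,1]$, the pair $(\xi\hat{\mathbf z},\xi\hat{\mathbf v})$ satisfies the hypotheses of Proposition 3.1(2), because $0$ and $P\hat{\mathbf z}=Sy$ lie in $C$. Denote the corresponding quantities by $D_j(\xi)$. For $\mathbf v\in\mathbf M\mathbf z$, we have

$$\langle\mathbf z-\xi\hat{\mathbf z},\mathbf v-\xi\hat{\mathbf v}\rangle=(1-\xi)\langle\mathbf z,\mathbf v\rangle+\xi\langle\mathbf z-\hat{\mathbf z},\mathbf v-\hat{\mathbf v}\rangle-\xi(1-\xi)\langle\hat{\mathbf z},\hat{\mathbf v}\rangle\ge-\xi\varepsilon E^2.$$

For $j\ge k-1$, let $\xi_j=\varepsilon_j/\varepsilon\in(0,1]$. Then

$$\|\lambda_j\xi_jP\hat{\mathbf v}+\alpha_jF(\xi_jSy)\|=\alpha_j\|F(\xi_jSy)-F(0)-y\|\le3\alpha_jE.$$

So (3.6) gives

$$D_{j+1}(\xi_j)^2\le\big((1-h_j)D_j(\xi_j)+3\alpha_jE\big)^2+2\alpha_jE^2.\tag{3.11}$$

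For $k\le j\le n$ we have $\lambda_{j-1}^2\varepsilon\le\sigma_j\varepsilon/4\le3/(2\delta)$. Therefore

$$|D_j(\xi)-D_j(\xi')|\le K_2E|\xi-\xi'|.\tag{3.12}$$

Also $0\le\xi_{j-1}-\xi_j=t_j\xi_{j-1}\le h_j$. By (3.11), (3.12) and convexity of the square,

$$D_{j+1}(\xi_j)^2\le(1-h_j)D_j(\xi_{j-1})^2+K_3h_jE^2,\quad k\le j<n.$$

**Step 3.** We iterate this inequality. Since $\prod_{j=k}^{n-1}(1-h_j)\le(\sigma_k/\sigma_n)^2$, applying (3.12) at $j=k$ and $j=n$ gives

$$D_n(0)\le(\sigma_k/\sigma_n)D_k(0)+K_4E.$$

As $\omega\le\frac12$, it follows that

$$\sigma_n^\omega D_n(0)\le2^{-1/2}\sigma_k^\omega D_k(0)+K_1K_4.$$

By strong induction, $\{\sigma_n^\omega D_n(0)\}$ is bounded. Finally, $\|x_n-q\|\le D_n(0)$. □

For the operators (2.1), we obtain the announced counterpart of [7, Theorem 3.4].

**Corollary 3.4.** *Suppose that $\Omega\ne\emptyset$, and let $\{\lambda_n\}\subset(0,\infty)$ have bounded increments and a divergent sum. Generate $\{x_n\}$ by (3.2) with*

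$$z^1_{n+1}=A_{\lambda_n}y_n^1,\qquad z_{n+1}^2=J^B_{\lambda_n}y_n^2,\qquad z_{n+1}^3=T_{\lambda_n}y_n^3.$$

(i) *$\{x_n\}$ converges strongly to the solution $q$ of (1.5), and $\operatorname{Res}(x_n)=O(\Lambda_n^{-1/2})$.*

(ii) *If $\theta\in(0,1]$ and $\operatorname{dist}(x,\Omega)\le\kappa_0\operatorname{Res}(x)^\theta$ whenever $\|x-q\|\le\|Fq\|$, then $\|x_n-q\|=O(\Lambda_n^{-\theta/(4-2\theta)})$.*

(iii) *If $\lambda_n=1+n/8$ and $c=1$, then*

$$\operatorname{Res}(x_n)\le\frac{77\max\{\|x_0-q\|,\|Fq\|/\delta\}}{\delta^2(n+1)},\quad n\geq1.$$

*Proof.* Here $\Gamma=\Omega$ and $\mathbf d(q)=0$. Lemma 2.1 gives $\operatorname{Res}(x)\le\sqrt6\|\mathbf d(x)\|$, so Theorems 3.2 and 3.3 give (i) and (ii). For (iii), use (3.8) together with $\operatorname{Res}(x)\le\sqrt3\|\mathbf d(x)\|$ and $\sigma_n\ge(n+1)^2/16$. □

Taking $G=I$, $\mu=\gamma=1$ and $V$ constant gives $\delta=1$ and the following result.

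**Corollary 3.5.** *In Corollary 3.4, let $Fx=x-u$ with $u\in H$. Then $\{x_n\}$ converges strongly to the point of $\Omega$ nearest to $u$, which is the minimum-norm point when $u=0$. If $u=x_0$, $\lambda_n=1+n/8$ and $c=1$, then $\operatorname{Res}(x_n)\le77\operatorname{dist}(x_0,\Omega)/(n+1)$.*

## 4. Lower bounds

In this section $H$ is infinite-dimensional. For $R>0$, let $\mathcal P_R$ be the class of problems (1.1)–(1.3) with $0\in C$ and $\operatorname{dist}(0,\Omega)\le R$.

A *deterministic resolvent method* makes finitely many calls and then returns a point $\hat x$. At the $k$-th call it chooses $y_k\in H$, a parameter $\ell_k>0$ and one of the three problems, and it receives $A_{\ell_k}y_k$, $J^B_{\ell_k}y_k$ or $T_{\ell_k}y_k$ accordingly. All its choices, including $\hat x$, are arbitrary functions of the earlier answers. The method has *budget* $(N,\Lambda)$, where $0<\Lambda\le\infty$, if it makes at most $N$ calls and $\sum_k\ell_k\le\Lambda$, whatever the answers are.

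**Theorem 4.1.** *For every deterministic resolvent method with budget $(N,\Lambda)$, some problem in $\mathcal P_R$ satisfies*

$$\operatorname{Res}(\hat x)\ge\frac R4\max\Big\{\frac1{\sqrt{1+\Lambda}},\ \frac1{N+1}\Big\}.$$

*One can take $C=H$, $T=I$, and $A$ and $B$ with affine graphs.*

*Proof.* It suffices to prove each of the two bounds separately. For the first, let $\Lambda<\infty$ and $b=R/\sqrt{2(1+\Lambda)}$.

**Step 1.** We define a family of problems. Let $f_1,\dots,f_K$ be orthonormal with span $X$, and let $\ell_1,\dots,\ell_K>0$. For $u=(u_0,\dots,u_K)\in\mathbb R^{K+1}$, put

$$z(u)=\sum_{j=1}^K\sqrt{\ell_j/2}\,(u_{j-1}+u_j)f_j,\qquad v(u)=\sum_{j=1}^K\frac{u_j-u_{j-1}}{\sqrt{2\ell_j}}f_j.$$

Then

$$\langle z(u),v(u)\rangle=\tfrac12(u_K^2-u_0^2).\tag{4.1}$$

Let the graph of $A$ consist of the pairs $(z(u)+\zeta,v(u))$ with $\zeta\in X^\perp$ and $u_0=b$. Define $B$ in the same way, with the condition $u_0=u_K$ in place of $u_0=b$. Applying (4.1) to differences shows that both operators are monotone.

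The map $u\mapsto z(u)$ is a bijection from $\{u_0=b\}$ onto $X$. So $A$ is a continuous affine mapping on $H$. On the $K$-dimensional space $\{u_0=u_K\}$, the equation $z(u)+v(u)=0$ and (4.1) force $z(u)=v(u)=0$, and hence $u=0$. So $I+B$ is onto and $B$ is maximal monotone.

The vector $u=(b,\dots,b)$ gives a common zero of $A$ and $B$. With $C=H$ and $T=I$, we therefore have

$$\operatorname{dist}(0,\Omega)^2\le2b^2\sum_{j=1}^K\ell_j.\tag{4.2}$$

**Step 2.** We show that if $y\perp f_k,\dots,f_K$, then $A_{\ell_k}y$ and $J^B_{\ell_k}y$ can be computed from $y,f_1,\dots,f_k$ and $\ell_1,\dots,\ell_k$ alone. Each resolvent equals $y-\ell_kv(u)$, where $u$ satisfies the relevant boundary condition and

$$(\ell_j+\ell_k)u_j+(\ell_j-\ell_k)u_{j-1}=\sqrt{2\ell_j}\,\langle y,f_j\rangle,\quad1\le j\le K.\tag{4.3}$$

Set $u_0=b$ for $A$ and $u_0=0$ for $B$. Determine $u_1,\dots,u_{k-1}$ recursively from (4.3), and set $u_j=0$ for $j\ge k$. Equation (4.3) holds at $j=k$ because the coefficient of $u_{k-1}$ vanishes, and it holds trivially for $j>k$. The boundary conditions are satisfied too, and $v(u)$ involves only indices $j\le k$. This proves the claim.

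**Step 3.** We choose the problem while the method runs. At the $k$-th call, let $\ell_k$ be the requested parameter. Choose a unit vector $f_k$ orthogonal to $y_1,\dots,y_k,f_1,\dots,f_{k-1}$. Answer by the formula of Step 2, or by $y_k$ if the call concerns $T$.

If the method stops after $K-1$ calls, put $y_K=\hat x$ and $\ell_K=1$, and choose $f_K$ by the same rule. By Step 2, all answers are correct for the resulting problem. By (4.2), this problem belongs to $\mathcal P_R$.

Let $u$ be the difference of the two vectors of Step 2 that represent $A_1\hat x$ and $J_1^B\hat x$. Then $u_0=b$, $u_K=0$ and $z(u)+v(u)=0$. By (4.1),

$$\|A_1\hat x-J_1^B\hat x\|^2=\|v(u)\|^2=b^2/2.$$

Hence $\operatorname{Res}(\hat x)\ge b/(2\sqrt2)=R/(4\sqrt{1+\Lambda})$.

**Step 4.** We prove the second bound by the usual chain construction (cf. [10]). Now let $K=N+1$ and $b=R/\sqrt K$. For orthonormal $f_1,\dots,f_K$, put $\pi_0(x)=b$ and $\pi_j(x)=\langle x,f_j\rangle$. Let $X_1$ be the affine subspace defined by the equations $\pi_j=\pi_{j-1}$ with odd $j\in\{1,\dots,K\}$, and let $X_2$ be defined by those with even $j$. Write $\Pi_i$ for the projection onto $X_i$.

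Take $C=H$, $T=I$, $A=I-\Pi_1$ and $B=I-\Pi_2$. The point $b\sum_jf_j$ lies in $\Omega$ and has norm $R$. The resolvents with parameter $\ell$ are $I-\frac\ell{1+\ell}(I-\Pi_i)$.

The equations defining each $X_i$ have mutually orthogonal normals. A point $y\perp f_k,\dots,f_K$ satisfies all equations with $j>k$. So its resolvents depend only on $y$ and $f_1,\dots,f_k$, and we can choose the $f_k$ as in Step 3. When the method stops, choose the remaining vectors orthogonal to all queries and to $\hat x$. Then $\pi_K(\hat x)=0$, and

$$\sum_{i=1}^2\|\hat x-\Pi_i\hat x\|^2\ge\frac12\sum_{j=1}^K\big(\pi_j(\hat x)-\pi_{j-1}(\hat x)\big)^2\ge\frac{b^2}{2K}.$$

Thus $\operatorname{Res}(\hat x)=\frac12\max_i\|\hat x-\Pi_i\hat x\|\ge R/(4K)$. □

With $F=I$ and $x_0=0$, the first $n$ steps of the algorithm in Corollary 3.4 form a method with budget $(3n,3\Lambda_n)$. So the worst-case order $\Lambda_n^{-1/2}$ is optimal for every admissible sequence $\{\lambda_n\}$. One sequence serves all budgets at once.

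**Corollary 4.2.** *Up to absolute constant factors, the infimum of $\sup_{\mathcal P_R}\operatorname{Res}(\hat x)$ over deterministic resolvent methods with budget $(N,\Lambda)$ equals*

$$R\max\{(1+\Lambda)^{-1/2},\ (N+1)^{-1}\}.$$

*This order is attained by (3.2) with $F=I$, $x_0=0$, $c=1$ and $\lambda_k=1+k/8$.*

*Proof.* Let $n\ge0$ be the largest number of complete steps within the budget. Then $\operatorname{Res}(x_n)\le20R/\sqrt{\sigma_n}$. This follows from (3.8) if $n\ge1$, and from $\operatorname{Res}(0)\le R$ if $n=0$.

By the choice of $n$, either $N+1\le3(n+1)\le12\sqrt{\sigma_n}$ or $1+\Lambda\le3\sigma_{n+1}\le4\sigma_n$. This proves the upper bound. Theorem 4.1 gives the lower bound. □

Large resolvent parameters cannot accelerate (1.4) in the same way.

**Proposition 4.3.** *There are data in $\ell^2$ satisfying the hypotheses of [7], and a starting point, with the following property. For all $\alpha_n,\beta_n\in[0,1]$ and all $r_n,\lambda_n,\nu_n>0$, the iteration (1.4) satisfies*

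$$\operatorname{Res}(x_n)\ge\frac1{16\sqrt n\,\log_2(4n)},\quad n\ge1.$$

*Proof.* Write $H=\ell^2$ as an orthogonal sum of planes indexed by $j\ge1$. In the $j$-th plane, take unit vectors $a_j,b_j$ at an acute angle $\phi_j$ with $\sin^2\phi_j=2^{-j}$. Let $\Pi_a$ and $\Pi_b$ be the projections onto the closed spans of $\{a_j\}$ and $\{b_j\}$. Take

$$C=H,\quad A=0,\quad B=I-\Pi_a,\quad T=\Pi_b,\quad G=I,\quad\mu=\gamma=1,\quad V\equiv x_0=\sum_j\frac{a_j}j.$$

Then $\Omega=\{0\}$, and each resolvent is a convex combination of $I$ and one of the two projections.

Fix $j$, and consider the cone $\{\xi a_j+\xi'b_j:\xi,\xi'\ge0\}$ with the linear functional $\psi=\xi+\xi'$. Each resolvent preserves this cone and multiplies $\psi$ on it by a factor of at least $\cos\phi_j$. By induction, the $j$-th component of $x_n$ lies in the cone and has $\psi\ge j^{-1}\cos^{2n}\phi_j$.

The distances from this component to the two lines are $\xi'\sin\phi_j$ and $\xi\sin\phi_j$. Hence

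$$\operatorname{Res}(x_n)\ge\frac{\sin\phi_j\,(1-2^{-j})^n}{4j}.$$

Choose $j$ with $2n\le2^j<4n$. Then $(1-2^{-j})^n\ge\frac12$, $\sin\phi_j>1/(2\sqrt n)$ and $j<\log_2(4n)$, which gives the result. □

*Remark 4.4.*

1) The algorithm builds on known ideas. For $\lambda_n\equiv c$, it is Yamada's hybrid steepest descent method [16] for the average $S$. For $\lambda_n>c$, it is a damped and anchored form of Spingarn's method of partial inverses [13]. Linearly growing steps appear in the accelerated primal-dual method of Chambolle and Pock [5]. The induction in Step 2 of Theorem 3.2 is modelled on Sabach and Shtern [12].

2) The adaptive choice of orthogonal directions in Theorem 4.1 is the resisting oracle technique of Nemirovsky and Yudin [9]. Shift-type examples for a single mapping appear in [11]. The additional devices here are the two boundary conditions and a mesh that follows the parameters requested by the method.

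3) Two special cases of the order $1/n$ follow from earlier work. For normal cones, one can apply Nesterov's method [10] to the sum of squared distances. For a horizon $n$ fixed in advance, one can apply the estimate of [8] to Spingarn's mapping with constant parameter $n$. Neither argument gives convergence to the solution of (1.5).

4) The optimality statements concern the residual and deterministic resolvent methods in infinite dimensions. We make no optimality claim for randomized methods, for methods that also evaluate $A$ or $T$ directly, or for the exponent in Theorem 3.3.
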